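# Pricing AutoML Marketplaces with Costly Discovery: Near-Tight, Horizon-Free Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

An AutoML marketplace can charge for model quality by posting a price for each performance level and letting buyers decide how long the search should run. Han et al. proposed learning such a price curve from sampled search trajectories, assuming that search is essentially free. We remove this assumption and determine how many trajectories are needed. With $k$ performance levels, $T$ periods and cost $c$ per period, the sample complexity of earning within $\epsilon$ of the optimal revenue with probability $1-\delta$ is

$$
\Big(k+\log\frac1\delta\Big)\Big(\frac1{\epsilon^2}+\frac{\min\{1,cT\}}{\epsilon^4}\Big),
$$

up to factors polylogarithmic in $1/\epsilon$ alone. The bound stays finite as the horizon grows, although the search process has about $k^2T$ unknown parameters, and it does not depend on the number of buyer types. It is attained by a mixed integer linear program of polynomial size. The main tool is a horizon-free guarantee for learning optimal stopping with recall in a time-inhomogeneous Markov chain. Our lower bound also shows that the $k$-independent bound stated in the earlier work cannot hold.

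## 1 Introduction

Customers of automated machine learning (AutoML) services usually pay for machine time, whatever it produces. Han et al. [1] propose a marketplace that charges for results. The platform searches over models and external data, reports the performance it reaches, and posts a price for each performance level. A buyer pays a small fee per period, stops when she likes, and may purchase any model found so far.

The right prices depend on how performance evolves, which the platform must learn from past searches. The main theorem of [1] (Theorem 4.2 of the arXiv version) assumes a negligible discovery cost. It states that a mixed integer linear program (MILP) finds an $\epsilon$-optimal curve from $O(\epsilon^{-2}\log(1/\delta))$ trajectories. Two issues remain. First, the proof applies Hoeffding's inequality to a curve chosen using the sample, and we show that the stated bound fails. Second, a positive cost changes the problem. The buyer's behavior then depends on the unknown dynamics, so the revenue of a curve cannot be read off a sampled trajectory. We therefore ask: *how many trajectories does the platform need when discovery is costly?*

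We answer this up to logarithmic factors in $1/\epsilon$. The platform estimates how much buyers would gain from a small discount on each curve, selects the curve with the largest gain, and posts the discounted version. This method has the following properties.

i) It handles every discovery cost, with a number of samples bounded independently of the horizon and of the number of types (Theorem 4.2).

ii) Its sample size is nearly optimal in all parameters at once (Theorem 4.3). In particular, cost is statistically negligible when $cT\lesssim\epsilon^2$, and beyond that point the rate rises from $\epsilon^{-2}$ to $\epsilon^{-4}$.

iii) It is a single MILP, whose number of variables does not grow with the sample.

iv) It tolerates adverse tie-breaking, slightly suboptimal buyers, and buyers who know no more about the dynamics than the platform does (Section 5).

The central step is Theorem 4.1. A stopping rule has a threshold for each of $kT$ pairs of a metric and a time, and most pairs may be absent from the sample. We show that $\widetilde O(k/\eta^2)$ trajectories nevertheless determine the value of every buyer's stopping problem to within $\eta$.

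## 2 Related Work

**Pricing from samples.** At zero cost, the problem is item pricing for a unit-demand buyer with correlated values. A bound of $\widetilde O(k/\epsilon^2)$ then follows from known learning theory [2, 3], and we do not claim it as new. Teng and Wang [4] prove that this rate is tight for independent values. Unit-demand pricing is APX-hard [5], which is why we aim for an integer program rather than a polynomial-time algorithm.

Discounting prices to absorb errors in incentives is an idea attributed to Nisan; see [6]. The view of revenue as a derivative of the buyer's convex utility function is also classical [7]. The closest use of discounting is by Chen et al. [8]. They learn bounded contracts at rate $\epsilon^{-4}$ by estimating each action's outcome distribution in total variation. Here the corresponding object is the law of a trajectory, which has about $k^2T$ parameters. Our analysis avoids estimating it.

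**Search and optimal stopping.** The buyer solves a variant of Weitzman's problem [9] with a fixed order [10] and Markovian rewards [11]. Chawla et al. [12] study a seller who prices the inspections and knows the distributions. For independent boxes, Guo et al. [13] give a sample bound nearly linear in the number of boxes. Jin et al. [14] give a horizon-free bound for stopping with independent rewards and no cost, and show that arbitrary correlations force linear dependence on the horizon. Our Lemma A.2 telescopes variances in the spirit of their argument.

We use two further known ideas. One is the martingale upper bound for optimal stopping [15, 16]. The other is that the empirical model of an acyclic chain Rao–Blackwellizes the sample mean [17]. Our contribution to this part is a chaining argument over time scales that removes the horizon.

**Data markets.** Other designs for selling data and models appear in [18, 19]. In them, buyers do not control a costly stochastic search. We know of no earlier tight sample bound for the market of [1] with positive cost.

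## 3 The Market and the Learning Problem

**Basic setup.** We use the model of [1]. There is a set $Q$ of $k$ performance metrics. The platform reports $q_0,q_1,\dots,q_T$, where $T\ge1$. The reports form a Markov chain $P$ with initial law $P_0$ and time-dependent transitions $P_t(q'\mid q)$. Each report after $q_0$ costs the buyer $c\in[0,1]$. We index from zero because the cost of the first report is sunk; voluntary entry is the special case of a worthless first report. Throughout,

$$\kappa=\min\{1,cT\}.$$

**Buyers and payments.** A buyer's type $\theta$ is drawn from a prior $\mu$ on a finite set $\Theta$, independently of the reports. She has values $v^\theta\in[0,1]^Q$. For values in $[0,b]$, divide $\epsilon$ and $c$ by $b$.

The platform posts a curve $x\in\mathbb R_+^Q$. The buyer chooses a stopping time $\tau$ and then an option $a\in\{q_0,\dots,q_\tau,\bot\}$. Here $\bot$ means no purchase, and $v^\theta(\bot)=x(\bot)=0$. Her utility is $v^\theta(a)-x(a)-c\tau$. The platform earns $x(a)$, since the discovery fee only covers computation.

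A strategy is a *$\nu$-best response* if its expected utility under $P$ is within $\nu$ of the maximum. We use two notions of revenue, both averaged over $\mu$:

- $\mathrm{Rev}^+(x)$ is the largest expected payment under exact best responses.
- $\mathrm{Rev}^\nu(x)$ is the smallest expected payment under $\nu$-best responses.

The benchmark is $\mathrm{OPT}=\sup_x\mathrm{Rev}^+(x)$. Lowering a price above $1$ to $1$ preserves every best response. It therefore cannot decrease $\mathrm{Rev}^+$, and the supremum may be taken over $[0,1]^Q$.

**The learning problem.** The platform knows the valuations, $\mu$ and $c$. It observes $m\ge1$ independent complete trajectories from $P$ and must output a curve. The *empirical chain* $\widehat P$ has the observed frequencies of $q_0$ as its initial law. Its transition $\widehat P_{t+1}(q'\mid q)$ is the fraction of trajectories at $q$ at time $t$ that move to $q'$, and is uniform if there are none. We write $\mathbb E$ and $\widehat{\mathbb E}$ for expectations over a path drawn from $P$ and $\widehat P$.

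**Challenges.** We must estimate the buyers' stopping values without estimating $P$ accurately. We must then turn those estimates into prices, even though revenue is discontinuous in $P$. The next section treats these tasks in order.

## 4 Finding the Optimal Pricing Mechanism

**Learning the buyer's stopping problem.** For a surplus vector $r\in[0,1]^Q$, put

$$
Y_t=\max_{s\le t}r(q_s),\qquad G_t=Y_t-ct,\qquad \Phi_P(r)=\max_\tau\mathbb E\,G_\tau .
$$

The optimal utility of type $\theta$ at the curve $x$ is $U^\theta_P(x)=\Phi_P((v^\theta-x)_+)$. We have $\Phi_P(r)=\mathbb E\,V_0(Y_0,q_0)$, where $V_T(y,q)=y$ and

$$
V_t(y,q)=\max\Big\{y,\ -c+\sum_{q'}P_{t+1}(q'\mid q)\,V_{t+1}\big(y\vee r(q'),q'\big)\Big\}.\tag{1}
$$

The effect of the discovery cost is measured by the *search loss*

$$L_P(r)=\mathbb E\,Y_T-\Phi_P(r).$$

Comparison with $\tau=T$ and $\tau=0$ shows that $0\le L_P(r)\le\kappa$.

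**Theorem 4.1 (Horizon-free stopping).** *There is an absolute constant $C$ with the following property. Let $\eta,\delta\in(0,1/2]$ and*

$$m\ge C\Big(k\ln\frac1\eta+\ln\frac1\delta\Big)\frac{\kappa\ln^3(1/\eta)}{\eta^2}.$$

*With probability at least $1-\delta$, both statements below hold for all $r\in[0,1]^Q$ simultaneously.*

*(a) $|L_{\widehat P}(r)-L_P(r)|\le\eta$.*

*(b) A stopping rule $\widehat\tau(r)$, computed from $\widehat P$ by dynamic programming, satisfies $\mathbb E\,G_{\widehat\tau(r)}\ge\Phi_P(r)-\eta$.*

The proof is in Appendix A.2. The difficulty is that a rule optimized for $\widehat P$ could exploit sampling noise at every time step. We compare its payoff with the martingale part of the true value process, and round its stopping time up to successively coarser grids. A grid of spacing $\ell$ has about $T/\ell$ blocks. Near a good stopping time, the martingale increment over one block has variance about $c\ell$. The product of these two quantities is $cT$ at every scale. Finally, an optimal buyer rarely spends more than $O(\log(1/\eta))$ on search, which caps the relevant value of $cT$.

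**Finding the price curve from data.** Fix a discount $h\in(0,1)$. For $x\in[0,1]^Q$, define

$$
F_P(x)=\sum_\theta\mu(\theta)\,\frac{U_P^\theta((1-h)x)-U_P^\theta(x)}{h}\ \in[0,1].\tag{2}
$$

This is a continuous substitute for revenue. We maximize $F_{\widehat P}$ with the following program.

A *node* is a tuple $\sigma=(\theta,t,a,q)$, where $a\in Q\cup\{\bot\}$ is the option kept from earlier periods and $q$ is the current report. Each $a'\in\{a,q,\bot\}$ gives a stopping move and, if $t<T$, a continuing move. For a curve $p$ and a table $W$ indexed by nodes, the payoffs of these two moves are, respectively,

$$
e(p,W)=v^\theta(a')-p(a'),\qquad e(p,W)=-c+\sum_{q'}\widehat P_{t+1}(q'\mid q)\,W(\theta,t+1,a',q').
$$

Both are affine in $(p,W)$. The program is

$$
\begin{aligned}
\max\quad&\frac1h\sum_{\theta,q}\mu(\theta)\widehat P_0(q)\big[\underline W(\theta,0,\bot,q)-\overline W(\theta,0,\bot,q)\big]\\
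\text{s.t.}\quad&\overline W(\sigma)\ge e(x,\overline W)&&\text{for all }\sigma\text{ and moves }e\text{ at }\sigma,\\
&\underline W(\sigma)\le e((1-h)x,\underline W)+2(1-z_{\sigma,e})&&\text{for all }\sigma\text{ and moves }e\text{ at }\sigma,\\
&\textstyle\sum_e z_{\sigma,e}=1&&\text{for all }\sigma,\\
&0\le x,\underline W,\overline W\le1,\quad z\text{ binary}.
\end{aligned}\tag{3}
$$

It has $O(|\Theta|k^2T)$ variables and constraints.

**Theorem 4.2 (Main theorem).** *There is an absolute constant $C$ with the following property. Let $\epsilon,\delta\in(0,1/2]$, $h=\epsilon/16$, and*

$$
m\ge C\Big(k\ln\frac1\epsilon+\ln\frac1\delta\Big)\Big(\frac1{\epsilon^2}+\frac{\kappa\ln^3(1/\epsilon)}{\epsilon^4}\Big).
$$

*Let $\widehat x$ be the curve in an optimal solution of (3). With probability at least $1-\delta$,*

$$\mathrm{Rev}^{h^2}\big((1-h)\widehat x\big)\ge\mathrm{OPT}-\epsilon .$$

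No other method does much better, even if it is randomized and all ties favor the platform.

**Theorem 4.3 (Lower bound).** *Let $k\ge3$, $T\ge1$, $c\in[0,1/2]$, $\epsilon\in(0,1/512]$ and $\delta\in(0,1/8]$. There is a market with at most two types, whose values are nondecreasing in the metric, with the following property. Any learner that, for every chain $P$, outputs $x$ with $\mathrm{Rev}^+(x)\ge\mathrm{OPT}-\epsilon$ with probability at least $1-\delta$ needs*

$$
m=\Omega\Big(\Big(k+\ln\frac1\delta\Big)\Big(\frac1{\epsilon^2}+\frac{\kappa}{\epsilon^4}\Big)\Big).
$$

*The implied constant is absolute.*

The proofs are in Appendices A.3 and A.4. The two bounds differ by a factor of $O(\ln^4(1/\epsilon))$.

Taking $c=0$ in Theorem 4.3 shows that the sample size must grow linearly with $k$. Thus [1, Theorem 4.2] does not hold as stated, for its MILP or for any other algorithm. The two theorems also make the assumption of negligible cost quantitative. Up to logarithms, the zero-cost rate persists exactly when the total cost $cT$ is of order at most $\epsilon^2$. A total cost of order $\epsilon$ already multiplies the required sample size by $1/\epsilon$.

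## 5 Relaxing What the Market Knows

We now weaken the informational assumptions on both sides of the market. The proofs are in Appendix B.

**Corollary 5.1.** *After increasing $C$, Theorem 4.2 remains valid under either or both of the following changes.*

*(a) The prior is unknown, and (3) uses the empirical distribution of $C\epsilon^{-2}(k\ln(1/\epsilon)+\ln(1/\delta))$ independently sampled valuation vectors.*

*(b) Buyers do not know $P$. The platform publishes $\widehat P$, and each buyer stops according to Theorem 4.1(b) with $\eta=h^2$ and then takes her best option.*

Part (a) assumes that valuations are observed, unlike the learning procedure of [1, Section 5], which observes stopping times. It shows that the $\epsilon^{-4}$ term is caused by the dynamics alone.

Next we consider estimates with worst-case errors. Theorem 5.2 of [1] treats positive costs by asserting that the optimal curve for an estimated market loses revenue linear in the estimation error. That curve can in fact lose a constant, and the best possible rate is a square root. Define

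$$
\mathrm{dist}(P,P')=\mathrm{TV}(P_0,P_0')+\sum_{t=1}^T\max_q\mathrm{TV}\big(P_t(\cdot\mid q),P'_t(\cdot\mid q)\big).
$$

**Theorem 5.2 (Cost of estimation error).** *Let $0<\xi\le1/32$. Suppose the platform is given $(\mu',P')$ with $\mathrm{dist}(P,P')\le\xi$ and $\mathrm{TV}(\mu,\mu')\le\zeta$.*

*(a) If $x'$ solves (3) for $(\mu',P')$ with $h=2\sqrt\xi$, then $\mathrm{Rev}^0((1-h)x')\ge\mathrm{OPT}-4\sqrt\xi-2\zeta$.*

*(b) Every pricing rule loses $\Omega(\sqrt\xi)$ on some instance with one type, $k=3$ and $T=1$.*

*(c) The optimal curve for $(\mu',P')$ can lose $1/4$, however small $\xi$ is.*

## 6 Conclusion

A platform can learn nearly optimal prices under costly discovery with a sample budget that does not grow with the length of the search. The cost changes the dependence on accuracy from $\epsilon^{-2}$ to $\epsilon^{-4}$, with the transition governed by $cT/\epsilon^2$. Our results are theoretical, and we have not measured the running time of (3). Closing the logarithmic gap remains open, as does learning from trajectories that end when the buyer stops.

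## References

[1] M. Han, J. Light, S. Xia, S. Galhotra, R. Castro Fernandez, H. Xu. Optimal pricing for data-augmented AutoML marketplaces. arXiv:2310.17843. Statements and numbering refer to the arXiv version.

[2] J. Morgenstern, T. Roughgarden. Learning simple auctions. COLT, 2016.

[3] M.-F. Balcan, T. Sandholm, E. Vitercik. A general theory of sample complexity for multi-item profit maximization. EC, 2018.

[4] Y. Teng, Y. Wang. Learning optimal posted prices for a unit-demand buyer. arXiv:2506.02284.

[5] V. Guruswami, J. Hartline, A. Karlin, D. Kempe, C. Kenyon, F. McSherry. On profit-maximizing envy-free pricing. SODA, 2005.

[6] S. Chawla, J. Hartline, R. Kleinberg. Algorithmic pricing via virtual valuations. EC, 2007.

[7] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 1987.

[8] Y. Chen, Z. Chen, X. Deng, Z. Huang. Are bounded contracts learnable and approximately optimal? arXiv:2402.14486.

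[9] M. Weitzman. Optimal search for the best alternative. *Econometrica*, 1979.

[10] S. Boodaghians, F. Fusco, P. Lazos, S. Leonardi. Pandora's box problem with order constraints. EC, 2020.

[11] Y. Yang, R. Zhang, J. Morgenstern, H. Xu. Markovian Pandora's box. arXiv:2502.00228.

[12] S. Chawla, D. Christou, T. Dang, Z. Huang. Pricing Pandora's boxes: revenue maximization in sequential information acquisition. arXiv:2607.23359.

[13] C. Guo, Z. Huang, Z. G. Tang, X. Zhang. Generalizing complex hypotheses on product distributions: auctions, prophet inequalities, and Pandora's problem. COLT, 2021.

[14] B. Jin, T. Kesselheim, W. Ma, S. Singla. Sample complexity of posted pricing for a single item. arXiv:2406.00819.

[15] L. C. G. Rogers. Monte Carlo valuation of American options. *Mathematical Finance*, 2002.

[16] M. Haugh, L. Kogan. Pricing American options: a duality approach. *Operations Research*, 2004.

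[17] S. Grünewälder, K. Obermayer. The optimal unbiased value estimator and its relation to LSTD, TD and MC. arXiv:0908.3458.

[18] A. Agarwal, M. Dahleh, T. Sarkar. A marketplace for data: an algorithmic solution. EC, 2019.

[19] K. Chen, J. S. Huh, K. Kandasamy. Learning to price homogeneous data. NeurIPS, 2024.

[20] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Omitted Proofs from Section 4

### A.1 Concentration for the empirical chain

The empirical chain gives positive probability to paths that were never sampled. Its expectations still concentrate as well as sample means do. The next lemma is an exponential form of the Rao–Blackwell property in [17].

**Lemma A.1.** *For every fixed $f:Q^{T+1}\to\mathbb R$,*

$$\mathbb E_{\rm sample}\exp\big(m\,\widehat{\mathbb E}f\big)\le\big(\mathbb E\,e^f\big)^m .$$

*Proof.* Let $s^1,\dots,s^m$ be the sample. For each $t<T$, draw a permutation $\pi_t$ of $[m]$ uniformly among those that preserve every group $\{i:s_t^i=q\}$, using fresh randomness. Put $\iota_t=\pi_t\circ\dots\circ\pi_0$. Define spliced paths by

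$$\tilde s^i_0=s^i_0,\qquad \tilde s^i_{t+1}=s_{t+1}^{\iota_t(i)}.$$

Since $\pi_t$ preserves the groups at time $t$, we also have $\tilde s^i_t=s_t^{\iota_t(i)}$.

Condition on the sample up to time $t$ and on $\pi_0,\dots,\pi_t$. The entries $s^j_{t+1}$ are then independent with laws $P_{t+1}(\cdot\mid s_t^j)$. As $\iota_t$ is a bijection, it follows that the spliced paths are independent with law $P$.

Condition instead on the whole sample and on $\pi_0,\dots,\pi_{t-1}$. Then $\iota_t(i)$ is uniform in the time-$t$ group of $\tilde s_t^i$. So, given the sample, $\tilde s^i$ is a $\widehat P$-chain started at $s_0^i$. Therefore $m\widehat{\mathbb E}f$ is the conditional expectation of $\sum_if(\tilde s^i)$ given the sample. Jensen's inequality completes the proof. ∎

Markov's inequality and Hoeffding's lemma give two consequences:

$$
\mathbb E\,e^f\le1\ \Longrightarrow\ \Pr\big(\widehat{\mathbb E}f>D/m\big)\le e^{-D},\tag{4}
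$$

$$
0\le f\le1\ \Longrightarrow\ \Pr\big(|\widehat{\mathbb E}f-\mathbb Ef|>\gamma\big)\le2e^{-2m\gamma^2}.\tag{5}
$$

### A.2 Proof of Theorem 4.1

It suffices to obtain errors $O(\eta)$ when $1/\eta$ is an integer, since rescaling $\eta$ only changes $C$. Let $\mathcal Y=\{0,\eta,2\eta,\dots,1\}$. Rounding $r$ to $\mathcal Y^Q$ changes every $Y_t$ and $G_t$ by at most $\eta$ on every path. We may therefore assume $r\in\mathcal Y^Q$; for a general $r$, the rule $\widehat\tau$ is that of the rounded vector.

Put $K=cT$ and $\Lambda=\lceil\log_2(1/\eta)\rceil$. If $K\le\eta$, both search losses lie in $[0,\eta]$ and $\widehat\tau=T$ works. We first treat the case

$$\eta<K\le2\Lambda,$$

and remove the upper restriction at the end. Write $L=L_P(r)$ and $\widehat L=L_{\widehat P}(r)$.

**The martingale.** In this subsection, $V_t$ always denotes the value function (1) of the *true* chain. It satisfies $y\le V_t(y,q)\le1$. Define its drift

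$$
d_t(y,q)=\sum_{q'}P_{t+1}(q'\mid q)V_{t+1}(y\vee r(q'),q')-V_t(y,q).
$$

The sum is at least $y$, so (1) gives $0\le d_t\le c$. Along a path, abbreviate $V_t=V_t(Y_t,q_t)$ and $d_t=d_t(Y_t,q_t)$, and put

$$
M_t=V_t-\sum_{s<t}d_s,\qquad A=\sum_{s<T}d_s .
$$

These are functions of the path that do not depend on the sample. Under $P$, the process $M$ is a martingale with mean $\Phi_P(r)$. Since $M_T=Y_T-A$, we have $\mathbb EA=L$. On every path,

$$
S_t:=M_t-G_t=(V_t-Y_t)+\sum_{s<t}(c-d_s)\in[0,B],\qquad\text{where }B=1+K.\tag{6}
$$

Consider a block of time from $u$ to $u+\ell\le T$, and a level $y\in\mathcal Y$. Let $Y_u^y=y$ and $Y^y_{t+1}=Y_t^y\vee r(q_{t+1})$. Define

$$
Z(y)=V_{u+\ell}(Y^y_{u+\ell},q_{u+\ell})-V_u(y,q_u)-\sum_{t=u}^{u+\ell-1}d_t(Y^y_t,q_t),
$$

$$
w(y,q)=V_u(y,q)-y+c\ell .
$$

Thus $Z(y)$ depends only on $q_u,\dots,q_{u+\ell}$, and $M_{u+\ell}-M_u=Z(Y_u)$.

**Lemma A.2.** *If $0<\lambda\le1/(1+c\ell)$, then for all $y$ and $q$,*

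$$\mathbb E\big[\exp\big(-\lambda Z(y)-\lambda^2w(y,q)\big)\ \big|\ q_u=q\big]\le1 .$$

*Proof.* Start the chain from $q$ at time $u$, and abbreviate $Z=Z(y)$, $w=w(y,q)$ and $d_t=d_t(Y_t^y,q_t)$. Let $H_t=V_t(Y^y_t,q_t)-y\in[0,1]$. The conditional mean of $H_{t+1}$ given the past is $H_t+d_t$. Hence $Z=\sum_t(H_{t+1}-H_t-d_t)$ is a sum of martingale differences. It has mean zero and satisfies $Z\ge-H_u-c\ell=-w$. Since $H_t,d_t\ge0$,

$$
\mathbb EZ^2=\sum_t\mathbb E\big[H_{t+1}^2-(H_t+d_t)^2\big]\le\mathbb EH_{u+\ell}^2\le\mathbb EH_{u+\ell}\le H_u+c\ell=w .
$$

We have $-\lambda Z\le\lambda w\le1$, and $e^z\le1+z+z^2$ for $z\le1$. Therefore $\mathbb Ee^{-\lambda Z}\le1+\lambda^2w\le e^{\lambda^2w}$. ∎

**Time grids.** Let $\ell_0=\lceil\eta/c\rceil\le T$ and $\ell_j=2^j\ell_0$. Define

$$\Gamma_j=\{T,\,T-\ell_j,\,T-2\ell_j,\dots\}\cap[0,T].$$

Let $J\ge1$ be the least index with $\ell_J>T$, so that $\Gamma_J=\{T\}$. Since $T/\ell_0\le K/\eta\le2\Lambda/\eta$, we have $J=O(\Lambda)$.

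Each $u\in\Gamma_j\setminus\Gamma_{j+1}$ starts a block of length $\ell_j$, and there are at most $T/\ell_j$ such points. Write $Z_u$ and $w_u$ for the functions of this block, and put

$$
\widehat Z_u(y,q)=\widehat{\mathbb E}[Z_u(y)\mid q_u=q],\qquad\lambda_j=\frac{\eta}{2Jc\ell_j}.
$$

Since $c\ell_j\ge\eta$, we have $\lambda_j\le1/(2J)$ and $\lambda_j(1+c\ell_j)\le1$.

A *threshold rule* stops at the first $t\in\Gamma_0\setminus\{T\}$ with $Y_t\ge y^*_t(q_t)$, and at $T$ if there is none. Its thresholds $y^*_t(q)$ lie in $\mathcal Y\cup\{\infty\}$. There are at most $(2+1/\eta)^{kK/\eta}$ threshold rules.

Let $D=C_0(k\ln(1/\eta)+\ln(1/\delta))$, where the absolute constant $C_0$ is large enough for the union bounds below. We have $K\le2\Lambda\kappa$ and $J,B=O(\Lambda)$. Thus, for large $C$, the hypothesis on $m$ gives

$$
m\ge4(J^2+B)KD/\eta^2.\tag{7}
$$

Finally, let $\tau^*$ be an optimal rule for $P$, and put $X=Y_T-G_{\tau^*}$.

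**Lemma A.3.** *With probability at least $1-\delta/2$, the following hold for every $r\in\mathcal Y^Q$.*

*(i) For every $j<J$ and $u\in\Gamma_j\setminus\Gamma_{j+1}$,*

$$
\widehat{\mathbb E}\max_{y\in\mathcal Y}\big(-\widehat Z_u(y,q_u)-\lambda_jw_u(y,q_u)\big)_+\le\frac D{\lambda_jm}.
$$

*(ii) $\widehat{\mathbb E}A\ge L-\eta$ and $\widehat{\mathbb E}X\le L+\eta$.*

*(iii) Every threshold rule $\tau$ satisfies $\mathbb ES_\tau\le2\widehat{\mathbb E}S_\tau+\eta$.*

*Proof.* (i) For a map $\phi:Q\to\mathcal Y\cup\{*\}$, let $f=0$ when $\phi(q_u)=*$. Otherwise let

$$f=-\lambda_jZ_u(\phi(q_u))-\lambda_j^2w_u(\phi(q_u),q_u).$$

Lemma A.2 gives $\mathbb Ee^f\le1$. There are at most $(2+1/\eta)^{2k}\cdot2\Lambda/\eta$ triples $(r,u,\phi)$. By (4), with probability at least $1-\delta/6$, all of them satisfy $\widehat{\mathbb E}f\le D/m$. Now choose $\phi(q)$ to be a maximizing $y$ when the maximum in (i) is positive, and $*$ otherwise.

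(ii) Both $A$ and $X$ take values in $[0,B]$ and have mean $L\le K$, so their variances are at most $BK$. Let $\lambda=\eta/(2BK)\le1/B$. The inequality $e^z\le1+z+z^2$ gives $\mathbb Ee^{\lambda(X-L)}\le e^{\lambda^2BK}$, and likewise for $\lambda(L-A)$. Apply (4) and a union bound over $r$. With probability at least $1-\delta/6$, each deviation is at most $\lambda BK+D/(\lambda m)$, which is at most $\eta$ by (7).

(iii) By (6) and the inequality $e^{-z}\le1-z/2$ on $[0,1]$, the function $f=(\tfrac12\mathbb ES_\tau-S_\tau)/B$ satisfies $\mathbb Ee^f\le1$. Apply (4) with $KD/\eta$ in place of $D$. Since $K/\eta>1$, this covers all pairs $(r,\tau)$ with probability at least $1-\delta/6$. We obtain

$$\mathbb ES_\tau\le2\widehat{\mathbb E}S_\tau+\frac{2BKD}{\eta m}\le2\widehat{\mathbb E}S_\tau+\eta.\qquad∎$$

Assume from now on that this event holds. The next lemma is the chaining step. It applies to all stopping times on the grid, including those chosen after seeing the sample.

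**Lemma A.4.** *Every stopping time $\tau$ with values in $\Gamma_0$ satisfies*

$$0\le\widehat{\mathbb E}S_\tau\le2\,\widehat{\mathbb E}[M_T-G_\tau]+4\eta .$$

*Proof.* Let $\tau_j$ be the least point of $\Gamma_j$ that is at least $\tau$. This is a stopping time with $\tau_j-\tau<\ell_j$. Also $\tau_0=\tau$ and $\tau_J=T$. Put

$$g_j=\widehat{\mathbb E}[M_{\tau_j}-G_\tau].$$

Then $g_0=\widehat{\mathbb E}S_\tau\ge0$ by (6).

If $\tau_j\in\Gamma_{j+1}$, then $\tau_{j+1}=\tau_j$. Otherwise $\tau_{j+1}=\tau_j+\ell_j$. The event $\{\tau_j=u\}$ and the level $Y_u$ are determined by the path up to time $u$. The Markov property of $\widehat P$ and Lemma A.3(i) therefore give

$$
\begin{aligned}
g_j-g_{j+1}&=-\sum_{u\in\Gamma_j\setminus\Gamma_{j+1}}\widehat{\mathbb E}\big[\mathbf 1\{\tau_j=u\}\,\widehat Z_u(Y_u,q_u)\big]\\
&\le\lambda_j\,\widehat{\mathbb E}\big[V_{\tau_j}-Y_{\tau_j}+c\ell_j\big]+\frac T{\ell_j}\cdot\frac D{\lambda_jm}.
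\end{aligned}
$$

The last term equals $2JKD/(\eta m)$, which is at most $\eta/J$ by (7).

For the first term, use $V_{\tau_j}\le M_{\tau_j}+c\tau_j$ and $Y_{\tau_j}\ge Y_\tau$. These give, on every path,

$$V_{\tau_j}-Y_{\tau_j}\le M_{\tau_j}-G_\tau+c\ell_j .$$

The first term is thus at most $\lambda_jg_j+2\lambda_jc\ell_j=\lambda_jg_j+\eta/J$. Altogether,

$$g_{j+1}\ge(1-\lambda_j)g_j-2\eta/J .$$

Since $\prod_{j<J}(1-\lambda_j)\ge1-\sum_{j<J}\lambda_j\ge1/2$ and $g_0\ge0$, iterating gives $g_J\ge g_0/2-2\eta$. ∎

**Completing the case $K\le2\Lambda$.** Let $\widehat\tau$ be optimal for $\widehat P$ among stopping times with values in $\Gamma_0$. We compute it by backward induction, stopping on ties. At $t\in\Gamma_0\setminus\{T\}$ and state $(y,q)$, the advantage of continuing is

$$
\max_{\tau>t,\ \tau\in\Gamma_0}\widehat{\mathbb E}\Big[\big(\max_{t<s\le\tau}r(q_s)-y\big)_+-c(\tau-t)\ \Big|\ q_t=q\Big].
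$$

This is nonincreasing in $y$, so $\widehat\tau$ is a threshold rule.

Rounding any stopping time up to $\Gamma_0$ costs at most $c(\ell_0-1)<\eta$. Hence $\widehat{\mathbb E}G_{\widehat\tau}\ge\Phi_{\widehat P}(r)-\eta$. Using $M_T=Y_T-A$, Lemma A.4 and Lemma A.3(ii), we obtain

$$
-2\eta\le\widehat{\mathbb E}[M_T-G_{\widehat\tau}]\le\widehat L+\eta-\widehat{\mathbb E}A\le\widehat L-L+2\eta.\tag{8}
$$

So $\widehat L\ge L-4\eta$. In the other direction, $\tau^*$ is a feasible rule under $\widehat P$, so $\widehat L\le\widehat{\mathbb E}X\le L+\eta$. This proves (a).

The right side of (8) is now at most $3\eta$, so Lemma A.4 gives $\widehat{\mathbb E}S_{\widehat\tau}\le10\eta$. By optional stopping and Lemma A.3(iii),

$$\Phi_P(r)-\mathbb EG_{\widehat\tau}=\mathbb ES_{\widehat\tau}\le21\eta.$$

This proves (b).

**The case $K>2\Lambda$.** Here $\kappa=1$. Put $n_0=\lfloor2/c\rfloor$ and $T'=\Lambda n_0$, so that $cT'\le2\Lambda$ and $T'<T$.

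Consider any chain, and its optimal rule $\tau$ from (1). On $\{\tau>t\}$, the conditional mean of $Y_\tau-c(\tau-t)$ is the value at time $t$, which is nonnegative. So the conditional mean of $\tau-t$ is at most $1/c$. By Markov's inequality, the conditional probability that $\tau>t+n_0$ is at most $1/2$. Iterating gives $\Pr(\tau>T')\le2^{-\Lambda}\le\eta$.

Replacing $\tau$ by $\tau\wedge T'$ thus loses at most $\eta$. In particular, shortening the horizon to $T'$ changes each of $\Phi_P(r)$ and $\Phi_{\widehat P}(r)$ by at most $\eta$.

Apply the previous case to the trajectories truncated at $T'$, whose empirical chain is the truncation of $\widehat P$. This gives (b). Since $\kappa=1$, (5) and a union bound show that, with probability at least $1-\delta/2$,

$$|\widehat{\mathbb E}Y_t-\mathbb EY_t|\le\eta\qquad\text{for }t\in\{T',T\}\text{ and all }r\in\mathcal Y^Q.$$

Hence $\widehat L-L$ changes by $O(\eta)$ when the horizon changes from $T'$ to $T$. This gives (a). ∎

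### A.3 Proof of Theorem 4.2

We first relate $F_P$ to revenue, and then check that (3) maximizes $F_{\widehat P}$.

**Lemma A.5.** *For $x\in[0,1]^Q$ and $\nu\ge0$,*

$$\mathrm{Rev}^+(x)\le F_P(x)\le\mathrm{Rev}^\nu((1-h)x)+h+\nu/h .$$

*Proof.* Fix a type, write $U=U_P^\theta$, and let $F=(U((1-h)x)-U(x))/h\in[0,1]$.

A best response to $x$ with expected payment $R$ has utility $U(x)+hR$ at the discounted curve. So $R\le F$.

A $\nu$-best response to $(1-h)x$ with expected payment $R'$ has utility at least $U((1-h)x)-\nu-hR'/(1-h)$ at $x$. This is at most $U(x)$, so

$$R'\ge(1-h)(F-\nu/h)\ge F-h-\nu/h.$$

Averaging over types proves both inequalities. ∎

**Lemma A.6.** *The curve in any optimal solution of (3) maximizes $F_{\widehat P}$ over $[0,1]^Q$.*

*Proof.* For a curve $p$, define $W_p$ by backward induction through $W_p(\sigma)=\max_ee(p,W_p)$. Let $r=(v^\theta-p)_+$ with $r(\bot)=0$, and let $\widehat V$ solve (1) for $\widehat P$. Since $\widehat V_t$ is nondecreasing in $y$, induction gives

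$$W_p(\theta,t,a,q)=\widehat V_t(r(a)\vee r(q),q).$$

In particular, $U^\theta_{\widehat P}(p)=\sum_q\widehat P_0(q)W_p(\theta,0,\bot,q)$.

Each payoff $e$ is nondecreasing in the table. Backward induction therefore shows that every feasible solution has $\overline W\ge W_x$ and $\underline W\le W_{(1-h)x}$. Its objective is thus at most $F_{\widehat P}(x)$.

Equality is feasible for every $x$. Take these two tables, and let $z$ select a maximizing move for $W_{(1-h)x}$ at each node. The constraints with $z_{\sigma,e}=0$ hold because $e\ge-1$ and $\underline W\le1$. ∎

The two lemmas show that, if $\sup_x|F_{\widehat P}(x)-F_P(x)|\le\gamma$, then

$$
\mathrm{Rev}^\nu((1-h)\widehat x)\ge\mathrm{OPT}-2\gamma-h-\nu/h.\tag{9}
$$

It remains to bound $\gamma$. Write $r_x^\theta=(v^\theta-x)_+$, and define the path function

$$
\psi_x=\frac1h\sum_\theta\mu(\theta)\Big[\max_tr^\theta_{(1-h)x}(q_t)-\max_tr^\theta_x(q_t)\Big]\in[0,1].
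$$

By the definition of the search loss,

$$
F_P(x)=\mathbb E\psi_x-\frac1h\sum_\theta\mu(\theta)\big[L_P(r^\theta_{(1-h)x})-L_P(r^\theta_x)\big],
$$

and the same identity holds for $\widehat P$.

On every path, $\psi_x$ is $(2/h)$-Lipschitz in $x$ for the sup norm. Take a net of $[0,1]^Q$ with radius $h^2/4$ and at most $(1+4/h^2)^k$ points. By (5), with probability at least $1-\delta/2$, we have $|\widehat{\mathbb E}\psi_x-\mathbb E\psi_x|\le h$ on the net. The difference is then at most $2h$ for all $x$. This step needs $O(\epsilon^{-2}(k\ln(1/\epsilon)+\ln(1/\delta)))$ samples.

Apply Theorem 4.1 with $\eta=h^2$ and failure probability $\delta/2$. The search-loss terms for $P$ and $\widehat P$ then differ by at most $2\eta/h=2h$. Hence $\gamma\le4h$. With $\nu=h^2$, the loss in (9) is at most $10h<\epsilon$. ∎

### A.4 Proof of Theorem 4.3

Call $\mathrm{OPT}-\mathrm{Rev}^+(x)$ the *regret* of $x$. We use three standard inequalities [20, Chapter 2]:

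- $\mathrm{KL}\le\chi^2$.
- $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ (Pinsker).
- The two error probabilities of any binary test sum to at least $\max\{1-\mathrm{TV},\frac12e^{-\mathrm{KL}}\}$ (Le Cam, Bretagnolle–Huber).

The first lemma is an Assouad-type reduction to a market of constant size.

**Lemma A.7.** *Suppose a market with at most three metrics admits chains $P^0,P^1$ whose path laws satisfy $\mathrm{KL}(P^1\|P^0)\le\beta$. Suppose also that every curve has regret at least $16\epsilon$ under one of them. Then there is a market with $k$ metrics, and the same $\mu$, $c$ and $T$, in which learning requires $m=\Omega((k+\ln(1/\delta))/\beta)$.*

*Proof.* Take $I=\lfloor k/3\rfloor$ disjoint copies of the metrics, and give each type the same values on every copy. Leftover metrics have value zero and never occur. For $\omega\in\{0,1\}^I$, let $P^\omega$ choose a copy $i$ uniformly and run $P^{\omega_i}$ in it. The first report reveals the copy, so regret is the average of the regrets in the copies.

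From the learner's curve, let $\widehat\omega_i$ be the bit under which copy $i$ has smaller regret. If $\widehat\omega_i\ne\omega_i$, the true regret in copy $i$ is at least $16\epsilon$. Overall regret at most $\epsilon$ therefore implies at most $I/16$ wrong bits. As $\delta\le1/8$, the expected number of wrong bits is at most $I/4$ for every $\omega$.

Changing one bit of $\omega$ from $0$ to $1$ gives sample laws with divergence at most $m\beta/I$. For uniform $\omega$, the expected number of wrong bits is thus at least

$$\frac I2\Big(1-\sqrt{\frac{m\beta}{2I}}\Big).$$

It follows that $m\ge I/(2\beta)$.

The majority bit of $\widehat\omega$ also distinguishes the all-zero vector from the all-one vector, with each error at most $\delta$. So $2\delta\ge\frac12e^{-m\beta}$, and $m\ge\ln(1/(4\delta))/\beta$. ∎

Put $\alpha=128\epsilon\le1/4$, so that $16\epsilon=\alpha/8$. We construct the small market in two regimes. In both, it suffices to consider prices in $[0,1]$. Both use nondecreasing values, and ordering the copied metrics level by level preserves this.

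**Large cost: $\kappa\ge2\alpha^2$.** There is one type, with values $0,1,1$ for three metrics $\mathrm{lo},\mathrm{mid},\mathrm{hi}$. Let

$$
t^*=\min\{T,\lfloor1/(2c)\rfloor\},\qquad\gamma=ct^*\in[\kappa/4,1/2],\qquad\xi=\alpha^2/2\le\gamma .
$$

The chain starts at $\mathrm{lo}$ or $\mathrm{hi}$ with equal probability. It never moves, except that at time $t^*$ it jumps from $\mathrm{lo}$ to $\mathrm{hi}$ with probability $\alpha$ and to $\mathrm{mid}$ with probability $\rho_i$. Under $P^0$ we take $\rho_0=\gamma$, and under $P^1$ we take $\rho_1=\gamma-\xi$.

A buyer at $\mathrm{lo}$ either stops at once or pays $\gamma$ to see the jump. Write $f=1-x(\mathrm{hi})$ and $g=1-x(\mathrm{mid})$. Then

$$
2\,\mathrm{Rev}_i^+(x)=1-f+\mathbf 1\{\alpha f+\rho_ig\ge\gamma\}\,(\alpha+\rho_i-\alpha f-\rho_ig).
$$

The last term is at most $\alpha$. The choices $(f,g)=(0,1)$ and $(f,g)=(\alpha/2,1)$ give, respectively,

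$$2\,\mathrm{OPT}_0\ge1+\alpha,\qquad2\,\mathrm{OPT}_1\ge1+\alpha/2-\xi\ge1+\alpha/4 .$$

If $f\ge\alpha/2$, then $2\,\mathrm{Rev}_0^+\le1+\alpha/2$, so the regret under $P^0$ is at least $\alpha/4$. If $f<\alpha/2$, the buyer does not search under $P^1$. Then $2\,\mathrm{Rev}_1^+\le1$, and the regret under $P^1$ is at least $\alpha/8$. Finally,

$$
\chi^2(P^1\|P^0)=\frac{\xi^2}2\Big(\frac1\gamma+\frac1{1-\alpha-\gamma}\Big)\le\frac{4\xi^2}\kappa=\frac{\alpha^4}\kappa .
$$

Lemma A.7 gives $m=\Omega((k+\ln(1/\delta))\kappa/\epsilon^4)$. In this regime $\kappa/\epsilon^4=\Omega(1/\epsilon^2)$, so the theorem follows.

**Small cost: $\kappa<2\alpha^2$.** Here $c\le\kappa\le\alpha/2$. There are two metrics, $\mathrm{mid}$ and $\mathrm{hi}$. Type 1 has probability $2/3$ and values $(1/2,1/2)$. Type 2 has probability $1/3$ and values $(1/2,1)$.

Under $P^i$, the path is $(\mathrm{mid},\mathrm{hi},\dots,\mathrm{hi})$ with probability $p_i$, and is constantly $\mathrm{hi}$ otherwise. We take $p_0=1/2-\alpha$ and $p_1=1/2+\alpha$.

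The constant price $1/2$ shows that $\mathrm{OPT}_0\ge1/2$. At the prices $(1/2,1-c)$, type 2 is always willing to obtain $\mathrm{hi}$, and type 1 buys $\mathrm{mid}$ when it appears. Hence

$$\mathrm{OPT}_1\ge(1-c+p_1)/3\ge1/2+\alpha/6 .$$

If $x(\mathrm{hi})\le1/2$, no payment exceeds $1/2$, so the regret under $P^1$ is at least $\alpha/6$. If $x(\mathrm{hi})>1/2$, type 1 pays at most $1/2$, and only when $\mathrm{mid}$ appears. Then $\mathrm{Rev}_0^+\le(1+p_0)/3=1/2-\alpha/3$, so the regret under $P^0$ is at least $\alpha/3$. Moreover,

$$\chi^2(P^1\|P^0)=\frac{4\alpha^2}{p_0(1-p_0)}\le22\alpha^2 .$$

Lemma A.7 gives $m=\Omega((k+\ln(1/\delta))/\epsilon^2)$. In this regime $\kappa/\epsilon^4=O(1/\epsilon^2)$, which completes the proof. ∎

## B Omitted Proofs from Section 5

Write $F_{\mu,P}$ for (2) when the prior varies. Inequality (9) applies to the maximizer of any function within $\gamma$ of $F_{\mu,P}$ in the sup norm.

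**Proof of Corollary 5.1.** (a) For each type, the quotient in (2) lies in $[0,1]$ and is $(2/h)$-Lipschitz in $x$. Let $\widehat\mu$ be the empirical prior. Hoeffding's inequality on the net of Appendix A.3 gives

$$\sup_x|F_{\widehat\mu,P}-F_{\mu,P}|\le2h$$

with probability at least $1-\delta/2$. Conditionally on $\widehat\mu$, Appendix A.3 gives $\sup_x|F_{\widehat\mu,\widehat P}-F_{\widehat\mu,P}|\le4h$ with probability at least $1-\delta/2$. By (9), the loss is at most $14h<\epsilon$.

(b) The event of Theorem 4.1 used in Appendix A.3 covers all surplus vectors, including those induced by the learned curve. On this event every buyer plays an $h^2$-best response, so the revenue guarantee applies. ∎

**Proof of Theorem 5.2.** (a) The value functions in (1) lie in $[0,1]$. Each step of backward induction therefore increases the sup-norm difference between those of $P$ and $P'$ by at most $\max_q\mathrm{TV}(P_t(\cdot\mid q),P_t'(\cdot\mid q))$. Including the initial law gives $|\Phi_P(r)-\Phi_{P'}(r)|\le\xi$ for all $r$. Consequently,

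$$\sup_x|F_{\mu',P'}-F_{\mu,P}|\le2\xi/h+\zeta .$$

By (9) with $\nu=0$, the loss is at most $h+4\xi/h+2\zeta=4\sqrt\xi+2\zeta$.

(b) Use the large-cost market of Appendix A.4 with $T=1$, $c=1/2$ and $\alpha=\sqrt{2\xi}\le1/4$. Then $\mathrm{dist}(P^0,P^1)=\xi$, so $P'=P^0$ is a valid estimate of both chains. Every curve has regret at least $\alpha/8$ under one of them. A randomized rule therefore has expected regret at least $\alpha/16$ under one of them.

(c) Take $T=1$, $c=1/4$, and one type with values $0$ and $1$ for $\mathrm{lo}$ and $\mathrm{hi}$. The chain starts at $\mathrm{lo}$ and moves to $\mathrm{hi}$ with probability $1/2$. The price $x(\mathrm{hi})=1/2$ is optimal and earns $1/4$.

Suppose the estimated probability is $p'=1/2+\xi$. The optimal price for the estimate is $1-1/(4p')$. At that price, the buyer's true expected gain from searching is $1/(8p')<c$. She does not search, and the revenue is zero. ∎
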